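# The cost of learning away excess volatility in toy markets

Claude

*Autonomous unpublished manuscript*

*ABSTRACT.* In the Minority Game, agents can learn away excess volatility by correcting for a fraction $\eta\in(0,1]$ of their market impact. We ask how much volatility they must endure first. Consider $N$ agents with no public information and no prior beliefs, who share a sigmoid choice rule (odd, and concave for positive scores). For fixed $\eta$ and every such rule, we prove that the squared excess demand adds up to at least $(1-o(1))N^2\ln N/\eta$ before the market beats coin tossing by a fixed factor. The Logit rule attains this bound at exactly half the critical learning rate. With $P$ information patterns, $\ln^4N\le P=o(N)$, and priors of size $\rho\to0$, we prove the bound $(1-o(1))N^2\ln[1/(P/N+\rho^2)]/(2\eta)$ for sigmoid rules that are not too steep. Half the critical rate attains it again when the priors are independent random signs times $\rho$, with $\rho^2\gg P/N$.

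## 1. Introduction

The Minority Game (MG) of Challet and Zhang (1997) is a stylized market in which agents gain by opposing the majority. Their total loss in a round is proportional to the squared excess demand $A(t)^2$. Volatility therefore measures waste.

Marsili and Challet (2000) traced excess volatility to two features of behavior:

1. *Market impact.* Without information, any positive correction $\eta$ for one's own impact drives their continuum dynamics to a state where volatility is smaller by a factor $N$.
2. *Reactivity.* Price takers generate turbulence when the learning rate $\Gamma$ exceeds a critical value. They found $\Gamma_c=2$ without information, and $\Gamma_c\to4$ with information as $P/N\to0$.

The first conclusion is the same for every smooth increasing choice rule, and the final state leaves nothing to improve. What can still be improved is the loss incurred on the way. Can a well designed rule make it small?

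Most later work concerns the long run. De Martino and Marsili (2001) and Heimel and De Martino (2001) studied stationary states for $\eta>0$. Duffy and Hopkins (2005) and Kets and Voorneveld (2007) proved convergence to asymmetric equilibria for related learning processes. Bielawski et al. (2021) showed that fast learning causes chaos in congestion games for a wide class of rules.

Closer to our question, Perepelitsa (2015) estimated heuristically the time agents need to sort themselves in market entry games. Ortisi (2007) bounded the relaxation time of the continuum MG of price takers. Dhar, Sasidevan and Chakrabarti (2011) found that a win-stay lose-shift strategy coordinates in about $\ln\ln N$ rounds, so the obstacle found below belongs to learning by scores rather than to the game. We know of no earlier sharp bound on the cumulated loss over a class of choice rules.

The two features above compete, as a heuristic calculation shows. Without information, the differences between agents start at order $N^{-1/2}$ and grow at rate $\eta\Gamma/N$. Meanwhile the linearized market has volatility $N/(1-\Gamma/2)$. The cumulated volatility should thus be
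$$\frac{N^2\ln N}{\eta\,\Gamma(2-\Gamma)},$$
which is smallest at $\Gamma=1$. We prove that this minimum is attained, and that no sigmoid rule improves on it to leading order, even one tailored to $N$. The proofs concern the discrete stochastic dynamics and use no continuum limit.

Sections 2 and 3 give the model and the results. Sections 4 to 6 prove the lower bound, and Section 7 shows that it is attained.

## 2. The model

In each round a pattern $\mu=\mu(t)$ is drawn uniformly from $\{1,\dots,P\}$. Independently, each agent draws $s_i(t)=\pm1$ with mean $m_i(t)=\chi(\Delta_i(t))$. Then
$$A(t)=\Omega^\mu+\sum_i\xi_i^\mu s_i(t),\qquad 
\Delta_i(t+1)=\Delta_i(t)-\frac{A(t)\xi_i^\mu-\eta(\xi_i^\mu)^2s_i(t)}{N}.\tag{1}$$
We treat both markets of Marsili and Challet (2000).

* *Without information:* $P=1$, $\xi_i^\mu=1$ and $\Omega^\mu=0$. We set $\kappa=1$.
* *With information:* $\xi_i^\mu=(a_{+,i}^\mu-a_{-,i}^\mu)/2$ and $\Omega^\mu=\sum_i(a_{+,i}^\mu+a_{-,i}^\mu)/2$, where the $a_{\pm,i}^\mu$ are independent fair signs. We set $\kappa=1/2$ and always assume $\ln^4N\le P=o(N)$.

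In both cases put $\alpha=P/N$ and $\Gamma_c=2/\kappa$.

A rule $\chi:\mathbb R\to[-1,1]$ is *sigmoid* if it is continuous, odd, nondecreasing, and concave on $[0,\infty)$. It may depend on $N$. Examples are the Logit rule $\tanh(\Gamma\Delta)$, the Probit rule and clipped linear rules.

The priors $\Delta_i(0)$ enter through
$$\rho^2=\frac1N\sum_i\Delta_i(0)^2,\qquad q=\alpha+\rho^2,\qquad\Lambda=\ln(1/q).$$
We always assume $\rho\to0$. Thus $q\to0$ and $\Lambda\le\ln N$.

Let $\mathbb E_t$ denote expectation given the strategies and the past before round $t$. Regard $\xi$ as a $P\times N$ matrix with columns $\xi_i$, and put
$$M=\Omega+\xi m,\qquad w_i=\frac1P\sum_\mu(\xi_i^\mu)^2.$$
The instantaneous volatility is
$$\sigma_t^2=\mathbb E_tA(t)^2=H_t+V_t,\qquad H_t=\frac{|M(t)|^2}P,\qquad V_t=\sum_iw_i\,(1-m_i(t)^2).$$
An unpredictable market of coin tossers has $\sigma_t^2\simeq\kappa N$. Fix $\eta\in(0,1]$ and $\theta\in(0,1)$, and define the *time* and the *cost* of coordination:
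$$\tau=\inf\{t:\sigma_t^2\le\theta\kappa N\},\qquad W=\sum_{t<\tau}A(t)^2 .$$
The agents' total loss before $\tau$ is $W/N$.

## 3. The cost of coordination

Set
$$T_*=\frac{N\Lambda}{2\eta},\qquad W_*=2\kappa NT_*=\frac{\kappa N^2\Lambda}{\eta}.$$
We write "whp" for "with probability tending to one as $N\to\infty$".

**Theorem 1.** *Let $\chi$ be sigmoid, and assume one of the following:*

* *(a) $\chi(\sqrt q)\le\Lambda^2\sqrt q$;*
* *(b) $\rho=0$ and $\chi(\sqrt\alpha)\to0$;*
* *(c) $\rho=0$ and there is no information.*

*Then for every $\varepsilon>0$:*

1. *$W\ge(1-\varepsilon)W_*$ whp.*
2. *For fixed $v\ge1$, the probability that both $\tau\le T_*/v$ and $W<(1-\varepsilon)\frac{v+v^{-1}}2W_*$ tends to zero.*
3. *If $\chi$ does not depend on $N$ and $\chi'(0)=\Gamma\in(0,\infty)$, then $W\ge(1-\varepsilon)\frac{\omega+\omega^{-1}}2W_*$ whp, where $\omega=2\Gamma/\Gamma_c$.*

Condition (a) covers learning rates $\chi'(0)\le\Lambda^2$, and (b) covers all rates $o(\sqrt{N/P})$. Condition (c) allows every sigmoid rule. With priors, some limit on steepness is necessary. Indeed, without information, equally many priors $+\rho$ and $-\rho$ give $\tau=0$ if $\chi(\rho)=1$.

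**Theorem 2.** *Let $\chi(\Delta)=\tanh(\Gamma_c\Delta/2)$, and assume one of the following:*

* *(i) there is no information and $\rho=0$;*
* *(ii) in either market, $\Delta_i(0)=\rho g_i$, where the $g_i$ are fair signs independent of each other and of the strategies, and $\rho^2/\alpha\to\infty$.*

*Then $W/W_*\to1$ and $\tau/T_*\to1$ in probability.*

The answer does not involve $\theta$. To leading order, reducing volatility by one percent costs as much as reducing it by ninety-nine percent.

## 4. Volatility and the spread of scores

We write $|\cdot|$ for the Euclidean norm and $\|y\|=|y|/\sqrt N$ for $y\in\mathbb R^N$. Functions and products of vectors are taken coordinatewise. Positive constants $c,C$ do not depend on $N$ or on the small parameter $\delta$ used below. The symbol $o_p$ refers to convergence in probability.

Put $U=\sqrt{NP}=N\sqrt\alpha$, $D=N\Delta$ and $f(D)=\chi(D/N)$. By (1), the scores split into a private and a public part:
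$$D(t)=y(t)+\xi^{\mathsf T}x(t),\qquad y(0)=D(0),\quad x(0)=0.$$
In each round $y_i$ increases by $\eta(\xi_i^\mu)^2s_i$, and $x^\mu$ decreases by $A$. The *spread* $R_t=\|y(t)\|$ changes by at most one per round. Moreover,
$$y(t)=\bar y(t)+Z(t),\qquad\bar y(t)=y(0)+\eta\sum_{s<t}w\,m(s),\qquad \mathbb E\max_{t\le T}\|Z(t)\|^2\le4T,\tag{2}$$
by Doob's inequality for the martingale $Z$.

### 4.1 The strategies

The following properties hold whp.

* **(S1)** $\|\xi^{\mathsf T}x\|^2=(\kappa+o(1))|x|^2$ uniformly in $x$, and $\|\xi^{\mathsf T}x\|\le|x|$.
* **(S2)** For each $\delta>0$ there is $\beta>0$ such that, for large $N$, $\sum_{i\in J}(\xi_i\cdot x)^2\le\delta N|x|^2$ for all $x$ and all $|J|\le\beta N$.
* **(S3)** $\max_i|w_i-\kappa|=o(1/\Lambda)$ and $|\Omega|\le U$.
* **(S4)** For every $x$, at least $c_0N$ agents have $|\xi_i\cdot x|\ge|x|/2$, where $c_0>0$ is a constant.

They are obvious without information. With information, (S1) holds because the singular values of $\sqrt2\,\xi$ lie within $C(\sqrt P+t)$ of $\sqrt N$, except with probability $2e^{-t^2}$. Similarly, the submatrix with columns $J$ has norm at most $C(\sqrt{|J|}+\sqrt P+t)$, except with probability $2e^{-t^2}$. These are Theorems 4.6.1 and 4.4.5 of Vershynin (2018). A union bound with $t^2=2\beta N\ln(e/\beta)$ gives (S2).

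The inequalities of Hoeffding and Chebyshev give (S3). Finally, take $c_0=\beta$ for $\delta=1/8$. If (S4) failed, then $\|\xi^{\mathsf T}x\|^2\le\frac38|x|^2$, contrary to (S1).

From now on we fix strategies with these properties.

### 4.2 A small spread implies high volatility

**Lemma 1.** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. Let $f$ be sigmoid, $m=f(y+\xi^{\mathsf T}x)$ and $M=\Omega+\xi m$. Let $R>0$ satisfy $R\ge\|y\|$. Then*
$$\|m\|\le3f(\max\{R,|x|\}),\tag{3}$$
$$x\cdot M\ge|x|\,\big(c_1Nf(|x|)-U\big)\quad\text{if }|x|\ge C_1R,\tag{4}$$
$$\|m\|\le Cf(R)+C(|M|+U)/N.\tag{5}$$

*Proof.* Let $D=y+\xi^{\mathsf T}x$. Concavity gives $|f(a)|\le f(r)(1+|a|/r)$ for every $r>0$. For $r=\max\{R,|x|\}$ we have $\|D\|\le2r$, which proves (3).

Next, $x\cdot\xi m=\sum_iD_im_i-\sum_iy_im_i$, and every $D_im_i$ is nonnegative. Suppose $|x|\ge C_1R$ with $C_1$ large. By (S4) and Chebyshev's inequality, at least $c_0N/2$ agents have $|D_i|\ge|x|/4$. Each contributes at least $|x|f(|x|)/16$ to the first sum. By (3), the second sum is at most $3N|x|f(|x|)/C_1$. This proves (4).

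For (5), use (3) if $|x|<C_1R$, and use (3) with (4) otherwise. ∎

Since $|M(t)|\le U\sigma_t/\sqrt N$, we obtain
$$\|m(t)\|\le Cf(R_t)+C\sqrt\alpha\,(1+\sigma_t/\sqrt N).\tag{6}$$
If $f(R_t)=o(1)$, then either $\sigma_t^2>N$ or $\|m(t)\|=o(1)$. As $\sigma_t^2\ge V_t$, it follows that
$$f(R_t)=o(1)\quad\Longrightarrow\quad\sigma_t^2\ge(1-o(1))\kappa N.\tag{7}$$

### 4.3 The public part cannot stay at rest

**Lemma 2.** *For every $\delta>0$ there is $B$ with the following property. Let $x^\circ$ be any vector known before round $t$, and put*
$$\Phi(x)=\frac1P\sum_\mu\min\{(x^\mu-x^{\circ\mu})^2,BN\}.$$
*Then*
$$P\,\mathbb E_t\big[\Phi(x(t+1))-\Phi(x(t))\big]\ge V_t-\delta N-\Phi(x(t)).$$

*Proof.* Given $\mu$, the updated coordinate of $x-x^\circ$ is $a+\zeta$, where $a$ is known and $\zeta$ is a sum of independent centered variables bounded by $2$. Thus $\mathbb E\zeta^2\le N$ and $\mathbb E\zeta^4\le7N^2$. Put $h=\sqrt{BN}$.

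If $|a|\le h/2$, truncation lowers $\mathbb E(a+\zeta)^2$ by at most $4\mathbb E[\zeta^2;|\zeta|>h/2]\le112N/B$. If $|a|>h/2$, the truncated mean is at least $(h^2/16)\Pr\{|\zeta|\le h/4\}\ge BN/16-N$.

For large $B$, the truncated mean is therefore at least $\mathbb E\zeta^2-\delta N$ in both cases. Now average over $\mu$. ∎

Summing over a time interval $I$ on which $x^\circ$ is constant gives
$$\sum_{t\in I}\Phi(x(t))\ge\sum_{t\in I}(V_t-\delta N)-BNP+\sum_{t\in I}X_t,\tag{8}$$
where the $X_t$ are martingale differences with $|X_t|\le2BN$.

### 4.4 Realized and conditional cost

Let $\overline W=\sum_{t<\tau}\sigma_t^2$. Fix an arbitrarily large constant $K_0$, and let $\mathcal G=\{\overline W\le K_0W_*\}$.

Stop the martingale $\sum(A(t)^2-\sigma_t^2)$ at $\tau$, or just before $\sum\sigma_t^2$ exceeds $K_0W_*$ if that is earlier. Since $|A|\le N$, its variance is at most $N^2K_0W_*=o(W_*^2)$. Also $\sigma_t^2\le N^2=o(W_*)$. Hence $W=\overline W+o_p(W_*)$ on $\mathcal G$, and $W\ge(K_0-o_p(1))W_*$ off $\mathcal G$.

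*It therefore suffices to prove Theorem 1 for $\overline W$ on the event $\mathcal G$.* On this event $\tau\le CN\Lambda$.

## 5. Agents learning at a moderate rate

Here we prove Theorem 1 under (a). We follow the spread through successive scales and bound the cost of each one.

### 5.1 Scales

Define the gain $\gamma(r)=\kappa Nf(r)/r$. It is nonincreasing, and (a) gives $\gamma(r)\le\Lambda^2$ for $r\ge N\sqrt q$. Fix a small $\delta>0$ and set
$$r_k=e^kNq^{1/2-\delta},\qquad\gamma_k=\gamma(r_k),\qquad0\le k\le k_*=\lfloor(\tfrac12-2\delta)\Lambda\rfloor.$$
Then $q^{-\delta}U\le r_k\le q^\delta N$ and $f(r_k)\le\Lambda^2q^\delta=o(1)$. All errors below are uniform in $k$.

By (7), the spread reaches $r_{k_*}$ before $\tau$. For $k<k_*$, consider the first time at which $R_t\ge r_{k+1}$. Let $I_k$ be the maximal interval of rounds just before that time on which $R_t\ge r_k$. These intervals are disjoint and precede $\tau$.

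By (2), whp $\|Z(t)\|\le\Lambda\sqrt N=o(r_0)$ up to time $CN\Lambda$. So $\ln\|\bar y\|$ grows by $1-o(1)$ across $I_k$, which implies
$$\eta\kappa\sum_{t\in I_k}\frac{\|m(t)\|}{R_t}\ge1-o(1).\tag{9}$$
For $t\in I_k$, (6) gives
$$\frac{\|m(t)\|}{R_t}\le\frac{C\gamma_k}N+\frac{Cq^\delta}N\Big(1+\frac{\sigma_t^2}N\Big).\tag{10}$$
On $\mathcal G$ the last term sums to $O(q^\delta\Lambda)=o(1)$. Therefore
$$|I_k|\ge cN/\gamma_k\ge cN/\Lambda^2.\tag{11}$$

Call a round *calm* if $\sigma_t^2\le\Lambda^{10}N$. At most $CN/\Lambda^9=o(|I_k|)$ rounds before $\tau$ are not calm. By (10), they contribute $o(1)$ to (9). On calm rounds of $I_k$, (6) gives $\|m\|=o(1)$, so $V_t=(1+o(1))\kappa N$.

We shall show that, for all but $o(\Lambda)$ values of $k$,
$$\sum_{t\in I_k}\sigma_t^2\ge(1-C\delta)\,\kappa N\Big(|I_k|+\frac{N^2}{\eta^2|I_k|}\Big).\tag{12}$$
If $\gamma_k<\delta$, this already follows from (7) and (11).

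Let $K\ge1$ be a large constant depending on $\delta$. Call $k$ *regular* if
$$\gamma_k\ge\delta\qquad\text{and}\qquad\gamma(\delta r_k)\le(1+\delta)\gamma(2Kr_k).$$
If $\gamma_k\ge\delta$ but $k$ is not regular, the function $\ln\max\{\gamma,\delta/2\}$ drops by at least $\ln(1+\delta)$ across $[\delta r_k,2Kr_k]$. These intervals have bounded overlap and lie in $[N\sqrt q,\infty)$. The total drop there is at most $\ln(2\Lambda^2/\delta)$. So there are only $O(\ln\Lambda)$ such $k$, and it remains to prove (12) for regular $k$.

### 5.2 Speed requires gain

Take a calm round in a regular $I_k$. Then $|M|\le\Lambda^5U=o(r_k)$, while $Nf(r_k)\ge\delta r_k$. So (4) forces $|x|\le C_1r_{k+1}$, and
$$\frac1N\sum_iD_im_i=\frac{y\cdot m+x\cdot(M-\Omega)}N\le R_t\|m\|+o(r_k^2/N).$$

Let $a=f(\delta r_k)/(\delta r_k)$. Regularity gives $\delta\le\kappa Na\le(1+\delta)\gamma_k$. Distinguishing $|D_i|\ge\delta r_k$ from $|D_i|<\delta r_k$, we find
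$$m_i^2\le aD_im_i+(a\delta r_k)^2.$$
Hence $u=\|m\|/(aR_t)$ satisfies $u^2\le u+\delta^2+o(1)$, so $u\le1+\delta$. Inserting this in (9) yields
$$\gamma_k\ge(1-C\delta)\frac N{\eta|I_k|}.\tag{13}$$

### 5.3 Gain produces volatility

Take $B$ from Lemma 2, and cut time into consecutive blocks of length $\ell=\lceil BP/\delta\rceil$. For the block starting at $t_0$, let $x^\circ$ be the zero of least norm of the map
$$x\mapsto\Omega+\xi f(y(t_0)+\xi^{\mathsf T}x).$$
If there is no zero, put $x^\circ=0$.

Suppose the block lies in a regular $I_k$. The map is the gradient of a convex function, and by (4) it points outwards on the sphere $|x|=C_1r_{k+1}$. So it has a zero inside that sphere. Put $D^\circ=y(t_0)+\xi^{\mathsf T}x^\circ$ and $m^\circ=f(D^\circ)$. By (3), $\|m^\circ\|=o(1)$.

For a calm round $t$ of the block, let $d=x(t)-x^\circ$ and $h=y(t)-y(t_0)$. Then $|h_i|\le\ell$ and
$$d\cdot M=\sum_i(D_i-D_i^\circ)(m_i-m_i^\circ)-\sum_ih_i(m_i-m_i^\circ).\tag{14}$$
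The second sum is $o(\ell N)=o(U^2)$. Every term of the first sum is nonnegative.

By concavity and regularity, all difference quotients of $f$ on $[-Kr_k,Kr_k]$ are at least
$$\frac{f(2Kr_k)-f(Kr_k)}{Kr_k}=\frac{2\gamma(2Kr_k)-\gamma(Kr_k)}{\kappa N}\ge\frac{(1-2\delta)\gamma_k}{\kappa N}.$$
Since $\|D\|,\|D^\circ\|\le Cr_k$, at most $CN/K^2$ agents have $D_i$ or $D_i^\circ$ outside this interval. Choose $K$ so that (S2) applies to them. For the other agents, use
$$(D_i-D_i^\circ)^2\ge(1-\delta)(\xi_i\cdot d)^2-\ell^2/\delta.$$
Note that $\gamma_k\ell^2=O(\Lambda^2\alpha U^2)=o(U^2)$. Thus (S1), (S2) and (14) give
$$d\cdot M\ge\gamma'|d|^2-o(U^2),\qquad\gamma'=(1-C\delta)\gamma_k.$$
Now $|M|^2\ge2\gamma'\,d\cdot M-\gamma'^2|d|^2$ and $\gamma_k\ge\delta$. Dividing by $P$, we obtain
$$H_t\ge\gamma'^2\,\big[\Phi(x(t))-o(N)\big].\tag{15}$$

Sum (8) over the blocks contained in $I_k$. The terms $BNP$ cost at most $\delta N$ per round. By Doob's inequality, whp all partial sums of the $X_t$ up to time $CN\Lambda$ are at most $N^{3/2}\Lambda$ in absolute value. By (11), this is $o(N|I_k|)$.

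Only $o(|I_k|)$ rounds of $I_k$ are not calm or lie outside these blocks, and $\Phi\le BN$. So the sum of $\Phi$ over the remaining rounds is at least $(1-C\delta)\kappa N|I_k|$. Adding $V_t$ to (15) and summing, we conclude that
$$\sum_{t\in I_k}\sigma_t^2\ge(1-C\delta)\,\kappa N(1+\gamma_k^2)\,|I_k|.\tag{16}$$
Together with (13), this proves (12).

### 5.4 Adding up the scales

The right side of (12) is at least $(1-C\delta)2\kappa N^2/\eta$, and (12) holds for $k_*-o(\Lambda)$ scales. Hence $\overline W\ge(1-C\delta)W_*$. As $\delta$ is arbitrary, statement 1 follows.

Let $\tau_0\le\tau$ be the total length of these scales. The Cauchy–Schwarz inequality gives
$$\overline W\ge(1-C\delta)\,\kappa N\,(\tau_0+T_*^2/\tau_0).$$
The right side decreases in $\tau_0$ on $(0,T_*]$, which proves statement 2.

In statement 3, condition (a) holds automatically, and $\gamma(r)\to\kappa\Gamma=\omega$ uniformly for $r\le2Kr_{k_*}$. For $\delta<\omega$, every scale is then regular. By (13) and (16), each costs at least $(1-C\delta)(\omega+\omega^{-1})\kappa N^2/\eta$. This proves statement 3.

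Summarizing, *the reactivity that separates the agents also amplifies the noise they produce, and the best compromise is a gain of one.*

## 6. Agents learning at a fast rate

Now assume (b) or (c), so that $\rho=0$ and $q=\alpha$. Passing to subsequences, we may assume that (a) fails:
$$f(U)>\Lambda^2\sqrt\alpha.\tag{17}$$
We may also assume that either $f(U)\to0$, or there is no information and $f(U)$ stays bounded away from zero. In both cases we show that $\Pr(\mathcal G)\to0$, which completes the proof of Theorem 1.

### 6.1 The case $f(U)\to0$

Let $t_1$ be the first time at which $R_t\ge U/(4C_1)$. Then $t_1\ge cU$, and $t_1\le\tau$ by (7). Let $\mathcal L$ be the set of rounds $t<t_1$ with $|x(t)|\ge U/4$.

Apply (8) on $[0,t_1)$ with $x^\circ=0$ and $\delta=1/16$. Outside $\mathcal L$ we have $\Phi\le N/16$ and, by (3), $V_t=(\kappa+o(1))N$. So $\Phi-V_t+\delta N\le-N/4$ there. On $\mathcal L$ the same quantity is at most $(B+1)N$.

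By Azuma's inequality and a union bound, whp $|\sum_{s<t}X_s|\le Nt^{2/3}$ for all $t\ge cU$. Also $P=o(t_1)$. Hence (8) forces $|\mathcal L|\ge ct_1$.

On $\mathcal L$, (4) and (17) give $|M|\ge cNf(|x|)$, and $f(|x|)\ge f(U)/4$. Therefore
$$\overline W\ge c\,\frac{N^2}P\,f(U)\sum_{t\in\mathcal L}f(|x(t)|).\tag{18}$$
If $t_1\ge N/\Lambda$, this is at least $cN^2\Lambda^3$.

If $t_1<N/\Lambda$, then $\|Z(t_1)\|=o_p(U)$ by (2). Using (3) and $|\mathcal L|\ge ct_1$, we get
$$cU\le\sum_{t<t_1}\|m(t)\|\le3\sum_{t<t_1}f(\max\{U/4,|x(t)|\})\le C\sum_{t\in\mathcal L}f(|x(t)|).$$
Since $U\sqrt\alpha=P$, (17) and (18) give $\overline W\ge cN^2\Lambda^2$. Both bounds are incompatible with $\mathcal G$.

### 6.2 No information and $f(\sqrt N)\ge c$

We follow the first $T=\lceil\Lambda^2\rceil$ rounds. Here $D_i=x+y_i$ with $|y_i|\le T$. We claim that whp
$$|x(t)|\ge N^{0.1}\qquad\text{for }1\le t\le T.\tag{19}$$

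Suppose $x\ge N^{0.1}$; negative $x$ is symmetric. The next value is $x'=x-N+2n$, where $n$ counts the agents who play $-1$. It is a sum of independent Bernoulli variables with parameters at most $1/2$, so $\mathbb En/2\le\operatorname{Var}n\le\mathbb En$. It follows that
$$\Pr\{n=j\}\le C/\sqrt j\qquad(j\ge1).$$
Indeed, for $\mathbb En\ge j/2$ this is the standard bound $C/\sqrt{\operatorname{Var}n}$ on the atoms of such a sum. Otherwise it follows from Chebyshev's inequality.

*First suppose $1-f(N^{0.45})\le N^{-0.6}$.* Whp $x(1)$ is at distance at least $N^{0.46}$ from $N\mathbb Z$. This distance changes by at most $2n$ per round. While it exceeds $2N^{0.45}$, we have $\mathbb En\le N^{0.4}$. Markov's inequality gives (19).

*Now suppose $1-f(N^{0.45})>N^{-0.6}$.* Whp $x(1)$ lies in the set $N^{0.1}\le|x|\le N-N^{0.39}$. A positive $x$ can leave this set in three ways.

* The event $|x'|<N^{0.1}$ requires $n$ to take one of $O(N^{0.1})$ values above $N^{0.39}/4$. Its probability is $O(N^{-0.09})$.
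* The event $x'<-N+N^{0.39}$ requires both $x<N^{0.39}$ and $n<N^{0.39}$. The first condition gives $\mathbb En\ge N^{0.4}/2$, so the probability is $O(N^{-0.4})$.
* The event $x'>N-N^{0.39}$ requires $A<0$ if $x\ge N/4$, and $A<-N/2$ otherwise. In both cases $A$ is at least $cN$ below its mean, so the probability is $O(1/N)$.

A union bound proves (19).

Under (19) all the $m_i$ have the same sign, so $\sigma_t^2\ge N$ and $\tau>T$. Moreover $m_i=(1+o(1))f(x)$. A round with $|f(x)|>1/2$ has $\sigma_t^2\ge cN^2$. In any other round $V_t\ge N/2$. The central limit theorem then gives $|x'|\ge2\sqrt N$ with probability bounded away from zero, and in that event $\sigma_{t+1}^2\ge cN^2$.

So each successive pair of rounds costs at least $cN^2$ with conditional probability bounded away from zero. Whp $\overline W\ge cN^2\Lambda^2$. This completes the proof of Theorem 1. ∎

## 7. Learning at half the critical rate

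We turn to Theorem 2. Now $f(D)=\tanh(D/(\kappa N))$, and we put $\lambda=\eta/N$. We show that a round costs at most about $2\kappa N$ on average, and that about $T_*$ rounds suffice.

### 7.1 The cost per round

By (S4), $\sum_i|\xi_i\cdot x|\ge c_0N|x|/2$ for all $x$. So the convex set $\xi[-1,1]^N$ contains the ball of radius $c_0N/2$. Hence there is $\nu\in\mathbb R^N$ with $\xi\nu=-\Omega$ and $\max_i|\nu_i|\le C\sqrt\alpha$. Define
$$F(D)=\sum_i\Big[\kappa N\ln\cosh\frac{D_i}{\kappa N}-\nu_iD_i\Big].$$
This potential appears in the stationary distribution derived by Marsili and Challet (2001). We use it as in the usual analysis of stochastic gradient descent.

We have $F\ge-CN^2\alpha$ and $F(D(0))\le CN^2q$. The gradient of $F$ is $m-\nu$, and $\xi(m-\nu)=M$. Its Hessian is at most $1/(\kappa N)$. By (S1),
$$|D(t+1)-D(t)|^2\le(\kappa+o(1))N(|A|+1)^2.$$
Taylor's formula and $H_t=\sigma_t^2-V_t$ therefore give
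$$\mathbb E_tF(D(t+1))-F(D(t))\le V_t+\eta\sum_iw_im_i^2-\big(\tfrac12-o(1)\big)\sigma_t^2+o(N).\tag{20}$$
As $\eta\le1$, the first two terms total at most $(\kappa+o(1))N$. Consequently,
$$\sum_{s<t}\mathbb E\sigma_s^2\le(2+o(1))\kappa Nt+CN^2q.\tag{21}$$

### 7.2 The initial differences between agents

We first find a time $t_1=O(N\ln\Lambda)$ and a number $b_1$ such that, for some $x$,
$$D(t_1)=b_1g+z+\xi^{\mathsf T}x,\qquad\|z\|=o_p(b_1),\tag{22}$$
$$\sqrt\alpha\,(N+t_1)=o(b_1),\qquad\ln(N/b_1)=(\tfrac12+o(1))\Lambda.\tag{23}$$
Here the $g_i$ are independent, identically distributed and symmetric, with unit variance and bounded fourth moment. They are either signs or asymptotically normal.

In case (ii), take $t_1=0$, $b_1=N\rho$, $z=0$ and $x=0$.

In case (i), the agents' own coin tosses create the differences. Take $t_1=\lceil\lambda^{-1}\ln\Lambda\rceil$. Put $\zeta_i=s_i-m_i$ and $\psi_i=m_i-D_i/N$, so that $|\psi_i|\le|D_i/N|^3$. Let $\bar D$ be the mean of the $D_i$, and let $\Pi$ subtract the mean from a vector. Then
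$$\Pi D(t+1)=(1+\lambda)\Pi D(t)+\eta\Pi(\psi+\zeta),\qquad
\bar D(t+1)=\lambda\bar D(t)-(1-\lambda)\sum_i(\psi_i+\zeta_i).$$
By Azuma's inequality, whp all the sums
$$\sum_i\zeta_i(t)\qquad\text{and}\qquad\sum_{s<t}(1+\lambda)^{t-1-s}\zeta_i(s),\qquad t\le t_1,$$
are at most $N^{0.55}$ in absolute value. Induction on $t$ then gives $|D_i|\le N^{0.6}$ and $|\psi_i|\le N^{-1.2}$ up to time $t_1$.

Generate $s_i(t)$ and a fair sign $\epsilon_i(t)$ from the same uniform variable, so that they differ with probability $|m_i|/2$. We include these variables in the past. Define
$$G(0)=0,\qquad G(t+1)=(1+\lambda)G(t)+\eta\epsilon(t).$$
Put $b_1^2=\operatorname{Var}G_i(t_1)\sim\eta N\Lambda^2/2$ and $g=G(t_1)/b_1$. Then (23) holds, and $g$ has the required properties.

As long as $|D_i|\le N^{0.6}$, the martingale differences $\zeta_i-\epsilon_i$ have conditional variance at most $2N^{-0.4}$. So $z=\Pi(D(t_1)-G(t_1))$ is, in norm and in probability, at most of order
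$$\Lambda t_1N^{-1.2}+\Lambda\sqrt{t_1N^{-0.4}}=o(b_1).$$
The vector $D(t_1)-G(t_1)-z$ is constant, which proves (22).

### 7.3 Comparison with independent agents

**Lemma 3.** *Let $L\ge1$, $\|Y\|\le4LN$, $D=Y+z+\xi^{\mathsf T}x$ and $p=f(D)-f(Y)$. Then*
$$\min\{|x|,N\}\le C_L(\|z\|+N\|p\|),\qquad\|p\|\le\frac{\|z\|}{\kappa N}+C_L\frac{|\xi p|}N.$$

*Proof.* Suppose $|x|\ge C\|z\|$ with $C$ large. By (S4) and Chebyshev's inequality, at least $c_0N/2$ agents have both $|D_i-Y_i|\ge|x|/4$ and $|Y_i|\le C_LN$. For them $|p_i|\ge c_L\min\{|x|/N,1\}$. This gives the first bound, which is trivial if $|x|<C\|z\|$.

For the second bound we may assume $\|z\|<\kappa N\|p\|\le2N$. Since $f$ is increasing with slope at most $1/(\kappa N)$,
$$\kappa N\|p\|^2\le\frac{p\cdot(D-Y)}N\le\|p\|\|z\|+\frac{|x||\xi p|}N.$$
Let $C_L'$ be large. If $|x|\le C_L'N$, the first bound gives $|x|\le C_LN\|p\|$ with a new $C_L$, and we divide by $\kappa N\|p\|$.

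If $|x|>C_L'N$, the agents found above make the middle expression at least $c_L|x|$. Since $\|p\|\|z\|\le4N$, we get $|\xi p|\ge c_LN/2$. The claim now follows from $\|p\|\le2$. ∎

For $t\ge t_1$, define
$$Y(t_1)=b_1g,\qquad Y(t+1)=Y(t)+\eta\kappa f(Y(t)),\qquad b(t)=b_1(1+\lambda)^{t-t_1}.$$
Then $|Y_i(t)|\le|g_i|b(t)$. Fix a large $L$, and let $T$ be the first time with $b(T)\ge LN$. By (23), $T=(1+o(1))T_*$.

Continue the vector $z$ of (22) by
$$z(t+1)=z(t)+\eta(\xi^{\mu(t)})^2s(t)-\eta\kappa f(Y(t)).$$
Then $D-Y-z$ stays in the range of $\xi^{\mathsf T}$. With $p=f(D)-f(Y)$, the drift of $z$ is $\eta wp+\eta(w-\kappa)f(Y)$, and its martingale increments are those of $Z$.

The $f(Y_i)$ are independent and symmetric, so $\mathbb E|\xi f(Y)|^2\le U^2$. Since $\xi p=M-\Omega-\xi f(Y)$, (21) yields
$$\sum_{s=t_1}^{t-1}\frac{\mathbb E|\xi p(s)|}N\le C\sqrt\alpha\,(t+N).\tag{24}$$
The martingale part of $z(t)$ has expected norm at most $\sqrt t\le\sqrt\alpha\,(t+N)$.

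Choose an event $\mathcal E$, determined at time $t_1$ and holding whp, on which $\|g\|\le2$ and $\|z(t_1)\|=o(b_1)$. Lemma 3 applies on $\mathcal E$ up to time $T$. Put
$$E_t=\mathbb E[\|z(t)\|;\mathcal E],\qquad\varepsilon_N=\max_i|w_i/\kappa-1|.$$
Lemma 3, (23) and (24) give
$$E_t\le o(b_1)+\lambda\sum_{s=t_1}^{t-1}\big[(1+\varepsilon_N)E_s+o(b_1)+2\varepsilon_Nb(s)\big].$$
By (S3), $\varepsilon_N\lambda T\to0$. Gronwall's inequality therefore gives $E_t=o(b(t))=o(N)$, uniformly for $t\le T$. Using Lemma 3 and (24) once more, we obtain
$$\sum_{t=T-N}^T\mathbb E\|p(t)\|=o(N).\tag{25}$$

### 7.4 The fall of volatility

The variable $u=|Y_i|/(\kappa N)$ evolves by $u'=u+\lambda\tanh u$. Convexity gives $\sinh u'\ge(1+\lambda)\sinh u$, so $\sinh u(t)\ge|g_i|b(t)/(\kappa N)$. For $t\ge T-N$ we have $b(t)\ge LN/3$, and therefore
$$1-f(Y_i)^2\le(1+g_i^2L^2/9)^{-1}.$$
With (25), this shows that
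$$\sum_{t=T-N}^T\mathbb EV_t\le(\delta_L+o(1))N^2,\qquad\text{where }\delta_L\to0\text{ as }L\to\infty.\tag{26}$$

It remains to control $H_t$. By (25), there are deterministic times $t'\in[T-N,T-2N/3]$ and $t''\in[T-N/3,T]$ at which $\mathbb E\|p\|=o(1)$. At both times Lemma 3 gives $\|D-Y\|=o_p(N)$, and so $F(D)-F(Y)=o_p(N^2)$.

Choose $\mathcal E'\subset\mathcal E$, determined at time $t'$ and holding whp, on which $F(D(t'))-F(Y(t'))=o(N^2)$. On $\mathcal E$, the difference $F(D(t''))-F(Y(t''))$ is bounded below by $-C_LN^2$. Hence
$$\mathbb E[F(D(t''))-F(D(t'));\mathcal E']\ge\mathbb E[F(Y(t''))-F(Y(t'));\mathcal E']-o(N^2).$$
By convexity of $F$,
$$F(Y(t+1))-F(Y(t))\ge\eta\kappa\sum_i\big(f(Y_i)-\nu_i\big)f(Y_i)\ge\eta\sum_iw_im_i^2-2N\|p\|-o(N).$$

Now sum (20) over $[t',t'')$ on $\mathcal E'$ and compare with these two inequalities. The terms $\eta\sum_iw_im_i^2$ cancel. By (25) and (26), we are left with
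$$\mathbb E\Big[\sum_{t'\le t<t''}\sigma_t^2;\ \mathcal E'\Big]\le(2\delta_L+o(1))N^2.$$
If $\tau>T$, the sum is at least $\theta\kappa N^2/3$. Thus $\limsup\Pr\{\tau>T\}\le6\delta_L/(\theta\kappa)$. Since $L$ is arbitrary, $\tau\le(1+\varepsilon)T_*$ whp for every $\varepsilon>0$.

Let $W'$ be the sum of $\sigma_t^2$ over $t<\min\{\tau,(1+\varepsilon)T_*\}$. Then $W'=\overline W$ whp, and (21) gives $\mathbb EW'\le(1+\varepsilon+o(1))W_*$. Section 5 gives $W'\ge(1-o_p(1))W_*$. Together these imply
$$\limsup\mathbb E\,|W'/W_*-1|\le\varepsilon.$$
So $\overline W/W_*\to1$ in probability, and by Section 4.4 the same holds for $W$. Statement 2 of Theorem 1 now excludes $\tau\le T_*/v$ whp for every $v>1$. This proves Theorem 2. ∎

## 8. Conclusion

Correcting for market impact removes excess volatility only after a large loss. Without information or priors, the least cumulated volatility over all sigmoid rules is asymptotically $N^2\ln N/\eta$. Logit agents attain it at $\Gamma_c/2$, and while they learn their market is on average twice as volatile as one of coin tossers. For rules that are not too steep, prior disagreement helps only through a logarithm.

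Some cases remain open. With information, we have proved that the bound is attained only for random priors with $\rho^2\gg\alpha$, and the lower bound does not cover $\Gamma=\infty$. We have also assumed that $\alpha\to0$ and that all agents keep the same sigmoid rule. Whether rules that differ between agents or change over time can do better is a natural next question.

## References

Bielawski, J., Chotibut, T., Falniowski, F., Kosiorowski, G., Misiurewicz, M. and Piliouras, G. (2021). Follow-the-Regularized-Leader routes to chaos in routing games. arXiv:2102.07974.

Challet, D. and Zhang, Y.-C. (1997). Emergence of cooperation and organization in an evolutionary game. *Physica A* 246, 407.

De Martino, A. and Marsili, M. (2001). Replica symmetry breaking in the minority game. arXiv:cond-mat/0007397.

Dhar, D., Sasidevan, V. and Chakrabarti, B. K. (2011). Cooperation amongst competing agents in minority games. arXiv:1102.4230.

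Duffy, J. and Hopkins, E. (2005). Learning, information, and sorting in market entry games: theory and evidence. *Games and Economic Behavior* 51, 31.

Heimel, J. A. F. and De Martino, A. (2001). Broken ergodicity and memory in the minority game. arXiv:cond-mat/0108066.

Kets, W. and Voorneveld, M. (2007). Congestion, equilibrium and learning: the minority game. arXiv:0708.3542.

Marsili, M. and Challet, D. (2000). Trading behavior and excess volatility in toy markets. arXiv:cond-mat/0004376.

Marsili, M. and Challet, D. (2001). Continuum time limit and stationary states of the Minority Game. arXiv:cond-mat/0102257.

Ortisi, M. (2007). Polynomial rate convergence to an invariant measure for the continuum time limit of the Minority Game. arXiv:0706.3114.

Perepelitsa, M. (2015). The time scales of the aggregate learning and sorting in market entry games with large number of players. arXiv:1507.05376.

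Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
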